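# The Exact Harm of Partial Altruism Beyond Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicles that account for the delay they impose on others can make congestion worse when they share a network with selfish drivers. The *perversity index* is the worst-case factor by which they do so. For series-parallel networks, Brown gave the value $1+(\gamma-1)\min\{r,1-r\}$, where $r$ is the selfish fraction and $\gamma$ bounds the ratio of marginal cost to latency.

We determine the index over all single-commodity networks, for convex or polynomial latencies with $\gamma\ge2$, and for every mixture of selfish users with finitely many altruism levels. We assume that selfish users may take any path, and that path restrictions do not disadvantage the other users in the all-selfish equilibrium. The index is the value of an explicit semi-infinite linear program.

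For mixtures of selfish and fully altruistic users we obtain three further results. We identify exactly when Brown's formula holds on all networks; for $r\le1/2$ the condition is $\gamma\le4$. For polynomial latencies and $r\le1/2$ we give an exact formula, which grows exponentially in the degree. For convex latencies and fixed $r$, the index is $((\sqrt2-1+o(1))\sqrt{r\gamma})^\gamma$.

## 1 Introduction

Automated vehicles allow a planner to choose the objective by which part of the traffic is routed. A natural choice is altruism, in which each vehicle adds to its own delay the delay it causes others. If every user behaves this way, equilibria are optimal. If only some do, selfish drivers can occupy the roads that the altruists vacate, and total delay can exceed that of an all-selfish population [5].

How large can this harm be? Brown [4] considered series-parallel networks on which a fraction $r$ of traffic is selfish and the rest is fully altruistic. When marginal costs are at most $\gamma$ times latencies, he gave the perversity index as
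$$T(\gamma,r)=1+(\gamma-1)\min\{r,1-r\}. \tag{1}$$
He left diverse altruism levels for future work.

This paper removes the restrictions on both topology and altruism levels. We take $\gamma\ge2$ and keep two properties of Brown's extremal example: selfish users have access to every path, and all users have equal latency when everyone is selfish. As in that example, altruists may be confined to a subset of the paths. We prove the following.

1. For every population of selfish users and finitely many altruistic types, the perversity index over all networks equals the value of a linear program with a few variables per type (Theorem 1).
2. For Brown's two types, (1) is the index over all networks exactly when $r\le1/2$ and $\gamma\le4$, or $r>1/2$ and $\gamma\le4-r/(1-r)$. Its peak $(1+\gamma)/2$ bounds the index of every population exactly when $\gamma\le7/2$ (Theorem 2).
3. For these two types, $r\le1/2$ and polynomial latencies of any degree, the index has an explicit one-variable formula (Theorem 3).
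4. For these two types and convex latencies, the index is superexponential in $\gamma$. For fixed $\gamma$, a small altruistic fraction $\varepsilon$ causes worst-case harm of order $\sqrt\varepsilon$ (Theorem 4).

The main difficulty is the lower bound in Theorem 1. Selfish users can combine pieces of different routes, so an abstract congestion game cannot simply be drawn as a network. We give a lattice construction in which no such combination is profitable.

## 2 Model and Related Work

### 2.1 Routing Problem

A unit mass of traffic travels from $o$ to $d$ in a finite directed multigraph. Let $\mathcal P$ be the set of all simple $o$–$d$ paths. A *population* $\mathbf r$ consists of types $i=0,\dots,n$, where $n\ge1$. Type $i$ has mass $r_i>0$ and altruism level $\alpha_i$, with $\sum_i r_i=1$, $\alpha_0=0$, and $\alpha_i\in(0,1]$ for $i\ge1$.

Type $i$ is routed on a nonempty path set $\mathcal P^i\subseteq\mathcal P$. We write $x_e^i$ for its load on edge $e$, and $x_e=\sum_i x_e^i$. The total latency is $\mathcal L(x)=\sum_e x_e\ell_e(x_e)$.

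Throughout, $\gamma\ge2$ and $p=\gamma-1$. Latency functions come from a class $\mathcal F$, which is one of the following:

- $\mathcal F_\gamma$: the nondecreasing, convex, continuously differentiable functions $\ell:[0,\infty)\to[0,\infty)$ with $\ell(y)+y\ell'(y)\le\gamma\ell(y)$;
- $\mathcal F_\gamma^{\rm poly}$, for integer $\gamma$: the polynomials of degree at most $p$ with nonnegative coefficients.

Note that $\mathcal F_\gamma^{\rm poly}\subset\mathcal F_\gamma$. Since $\gamma\ge2$, a function with the first list of properties on $[0,1]$ extends linearly to a member of $\mathcal F_\gamma$. Integrating $y\ell'\le p\ell$ gives
$$\ell(ty)\ge t^p\ell(y)\qquad(0\le t\le1). \tag{2}$$

### 2.2 Heterogeneous Routing Game

Following [7], a user of type $i$ perceives the cost $\ell_e(x_e)+\alpha_ix_e\ell_e'(x_e)$ on edge $e$. In a *Nash flow*, each type uses only paths of minimum perceived cost within its path set.

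The *homogenized* game $\bar G$ is obtained from $G$ by setting every $\alpha_i$ to zero and keeping the path sets. All Nash flows of $\bar G$ induce the same edge latencies and the same total latency. We consider games satisfying two assumptions.

- **(A1)** $\mathcal P^0=\mathcal P$.
- **(A2)** In a Nash flow of $\bar G$, all types experience the same positive latency.

The model in [4] allows arbitrary path sets, but the proof there uses (A2), and the extremal example satisfies both assumptions. Some such hypothesis is needed for (1). With arbitrary path sets, any game can be redrawn on a series-parallel graph by placing its edges in series, each with a zero-latency bypass. Theorem 2 would then contradict (1). We therefore read (1) as a statement about series-parallel games satisfying (A1) and (A2). None of our proofs relies on it.

### 2.3 Performance Metric: Perversity Index

Define
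$$\mathrm{PI}(\mathcal F,\mathbf r)=\sup\frac{\mathcal L(x)}{\mathcal L(\bar x)}.$$
The supremum ranges over all games $G$ with latencies in $\mathcal F$ and population $\mathbf r$ that satisfy (A1) and (A2), all Nash flows $x$ of $G$, and all Nash flows $\bar x$ of $\bar G$.

The *two-type* population has $n=1$, $\alpha_1=1$ and $r_0=r\in(0,1)$. For it we write $\mathrm{PI}(\mathcal F,r)$, and we label the types ${\rm s}$ and ${\rm a}$.

### 2.4 Related Work

**Altruism and Marginal-Cost Pricing.** Chen et al. [7] study the price of anarchy under heterogeneous altruism. The perversity index comes from the work of Brown and Marden [5] on tolls, and [4] is the closest predecessor of this paper. Hill and Brown study the choice of an intermediate altruism level on series-parallel networks [10], and show that altruism cannot hurt on such networks when every user has every path [11]. On general networks, Yu and Long [17] give an upper bound on the efficiency loss of selfish–altruistic equilibria. Yi and Wei [16] give sufficient conditions for altruism to help or hurt in a given instance. To our knowledge, the index over general networks has not been determined before.

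**Biased Costs and Approximate Equilibria.** Kleer and Schäfer bound the deviation ratio under arbitrary bounded biases. Their bounds grow with network size in general [12], and are tight for heterogeneous populations on series-parallel networks [13]. Cheng and Jiang [8] obtain tight comparisons between approximate and exact equilibria for polynomial latencies, and find a square-root dependence on the approximation error in general games. Our Nash flows are $\gamma$-approximate equilibria, but the resulting bounds do not depend on the population.

**Techniques.** Computing worst-case ratios by duality follows [14, 3, 6]. Placing a multiplier on the reference flow's equilibrium condition also appears in [8]. Estimate (10) below is a form of the familiar one-quarter estimate [9]. Our networks are related in spirit to generalized Braess graphs [15]. The last step of our construction rotates users through copies joined in series, a device also used in [8].

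## 3 Contribution: The Perversity Index on All Networks

Our main result describes an edge by three numbers: the load ratio $t=\bar x_e/x_e$, the latency ratio $u=\ell_e(\bar x_e)/\ell_e(x_e)$, and the elasticity $k=x_e\ell_e'(x_e)/\ell_e(x_e)$. Put
$$g_k(t)=\max_{s\ge t}\,\bigl(1+k(s-1)\bigr)(t/s)^p .$$
The relevant triples form the sets
$$\begin{aligned}
\Sigma(\mathcal F_\gamma^{\rm poly})&=\{(t,t^k,k):t>0,\ k=0,\dots,p\},\\
\Sigma(\mathcal F_\gamma)&=\{(t,u,k):t>0,\ 0\le k\le p,\ u=g_k(t)\text{ or }u=\max\{1,t^p\}\}.
\end{aligned}$$

**Theorem 1.** *Let $\gamma\ge2$, let $\mathcal F$ be either latency class, and let $\mathbf r$ be any population. Under (A1) and (A2),*
$$\mathrm{PI}(\mathcal F,\mathbf r)=\min\sum_{i=0}^n r_i(\rho_i-\mu_i).$$
*The minimum is over real numbers $\rho_i,\mu_i,\lambda_i,\nu_i,\bar\nu_i$ such that*
$$\mu_i,\lambda_i,\bar\nu_i\ge0,\qquad \nu_1,\dots,\nu_n\ge0,\qquad\lambda_0=0,\qquad\sum_{i=0}^n r_i(\nu_i+\bar\nu_i)=0,$$
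*and, for all types $i,j$ and all $(t,u,k)\in\Sigma(\mathcal F)$,*
$$1+\nu_i+\mu_iu-\lambda_i(1+\alpha_ik)\le t\bigl[\rho_ju-\bar\nu_j-\lambda_j(1+\alpha_jk)\bigr]. \tag{3}$$

The proof is in Section 4. For polynomial latencies, (3) asks only that $(n+1)^2\gamma$ univariate polynomials be nonnegative on $t>0$.

The next three theorems evaluate the index and are proved in Section 5. The first determines when the series-parallel hypothesis in (1) can be dropped.

**Theorem 2.** *Let $\gamma\ge2$, let $\mathcal F$ be either latency class, and assume (A1) and (A2).*

*(a) For two types, $\mathrm{PI}(\mathcal F,r)\ge T(\gamma,r)$. Equality holds if and only if*
$$\gamma\le\begin{cases}4&\text{when }r\le1/2,\\ 4-\dfrac r{1-r}&\text{when }r>1/2.\end{cases}$$

*(b) If $\gamma\le4$, every population satisfies $\mathrm{PI}(\mathcal F,\mathbf r)\le\sum_i r_i\gamma/(1+\alpha_ip)$.*

*(c) The supremum of $\mathrm{PI}(\mathcal F,\mathbf r)$ over all populations equals $(1+\gamma)/2$ if and only if $\gamma\le7/2$.*

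In particular, when at least half of the traffic is altruistic, Brown's formula holds on all networks for cubic latencies and fails for quartic ones. The next result gives the correct value for every degree.

**Theorem 3.** *Let $\gamma\ge2$ be an integer and let $h(\lambda)=\max_{m\in\{1,\dots,\gamma\}}(\lambda/m)^m$. Under (A1) and (A2), for two types with $0<r\le1/2$,*
$$\mathrm{PI}(\mathcal F_\gamma^{\rm poly},r)=\min_{1\le\lambda\le\gamma}\left\{r\,h(\lambda)+(1-r)\left(\frac{\gamma-r\lambda}{\gamma(1-r)}\right)^{\gamma}\right\}. \tag{4}$$
*As $\gamma\to\infty$, the $\gamma$-th root of this value tends to $\mathrm e^\theta$, where $\theta>0$ solves $r\mathrm e\theta+(1-r)\mathrm e^\theta=1$. For $r>1/2$, the right side of (4) remains an upper bound.*

At $r=1/2$, formula (4) gives about $3.24$ for degree $4$ and $12.4$ for degree $9$, whereas (1) gives $3$ and $5.5$. The limiting growth factor is about $1.296$ per degree. General convex latencies allow still faster growth.

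**Theorem 4.** *Consider two types under (A1) and (A2).*

*(a) For fixed $r\in(0,1)$, as $\gamma\to\infty$,*
$$\mathrm{PI}(\mathcal F_\gamma,r)=\bigl((\sqrt2-1+o(1))\sqrt{r\gamma}\bigr)^\gamma .$$

*(b) For fixed $\gamma\ge2$ and either latency class, $\mathrm{PI}(\mathcal F,r)=1+\Theta(\sqrt{1-r})$ as $r\to1$.*

## 4 Proof of Theorem 1

### 4.1 Overview

We first discard the graph. A *profile* is a finite list of *resources* $e$, each with a function $\ell_e\in\mathcal F$ and arbitrary loads $x_e^i,\bar x_e^i\ge0$. Its total loads are $x_e=\sum_ix_e^i$ and $\bar x_e=\sum_i\bar x_e^i$. Put
$$c_e=\ell_e(x_e),\qquad\bar c_e=\ell_e(\bar x_e),\qquad\tau_e=x_e\ell_e'(x_e),\qquad c^i=c+\alpha_i\tau .$$
A dot denotes the inner product over resources. Let $S=c\cdot x^0/r_0$, which plays the role of the selfish latency in $x$. A profile is *admissible* if:

- **(P1)** $\bar c\cdot\bar x^i=r_i$ and $\bar c\cdot x^i\ge r_i$ for all $i$;
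- **(P2)** $c^i\cdot x^i\le c^i\cdot\bar x^i$ for $i\ge1$;
- **(P3)** $c\cdot\bar x^i\ge r_iS$ for all $i$;
- **(P4)** $c\cdot x^i\ge r_iS$ for $i\ge1$.

By (P3), the inequality in (P2) also holds for $i=0$. The *value* of a profile is $c\cdot x$. Let $\Phi$ be the supremum of the values of admissible profiles.

Theorem 1 follows from three lemmas. The first turns games into profiles, the second computes $\Phi$, and the third turns profiles back into games.

**Lemma 1.** $\mathrm{PI}(\mathcal F,\mathbf r)\le\Phi\le(2\gamma)^\gamma$.

**Lemma 2.** *The minimum in Theorem 1 is attained and equals $\Phi$.*

**Lemma 3.** $\mathrm{PI}(\mathcal F,\mathbf r)\ge\Phi$.

### 4.2 Proofs of Supporting Lemmas

The *summary* of a profile is the vector of all inner products of $c,\bar c,\tau$ with the vectors $x^i,\bar x^i$. The value and all constraints are affine in the summary. A resource is *pure* if its $x$-load belongs to one type $i(e)$ and its $\bar x$-load belongs to one type $j(e)$. An admissible profile is *strict* if every inequality in (P1)–(P4) is strict.

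**Lemma 4.** *The summaries form a convex cone. Each is the summary of a profile of pure resources. Strict profiles exist, and their values have supremum $\Phi$.*

*Proof.* Scaling all latencies scales the summary, and concatenating profiles adds summaries. This proves the first claim.

For the second, write $x_e^i=\theta_ix_e$ and $\bar x_e^j=\bar\theta_j\bar x_e$ with probability vectors $\theta,\bar\theta$. Replace $e$ by one resource for each pair $(i,j)$. Give it latency $\theta_i\bar\theta_j\ell_e$, load $x_e$ of type $i$, and load $\bar x_e$ of type $j$. The summary is unchanged.

For the third, take a small $\varepsilon>0$ and the following resources, with unspecified loads equal to zero.

- For each $i\ge1$, one resource has latency $y/(r_0r_i)$ and loads $x^0=\bar x^i=r_0r_i$.
- One resource has latency $y/\varepsilon$, load $x^1=2\varepsilon$, and loads $\bar x^j=\varepsilon r_j$ for all $j$.
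- One resource has constant latency $1$. Its loads bring the totals over all resources to $r_j$ for each $\bar x^j$, to $(1+\varepsilon/2)r_0$ for $x^0$, and to $(1+\varepsilon)r_i$ for $x^i$ with $i\ge1$.

Here $\bar c\equiv1$, $S=1+\varepsilon/2$, and $c\cdot\bar x^j=(1+\varepsilon)r_j$. For $i\ge1$ we have $c\cdot x^i\ge(1+\varepsilon)r_i$ and $c^i\cdot(\bar x^i-x^i)=\alpha_ir_0r_i+O(\varepsilon)$. The profile is therefore strict. Mixing it with small positive weight into any admissible profile gives a strict profile of nearly the same value. ∎

*Proof of Lemma 1.* Given a game, scale latencies so that $\mathcal L(\bar x)=1$, and take the edges as resources. Condition (P1) follows from (A2) and the equilibrium condition for $\bar x$. Condition (P2) follows from the equilibrium condition for $x$. By (A1), $S$ is the shortest-path latency under $x$, which gives (P3) and (P4). The value is $\mathcal L(x)$.

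In any admissible profile,
$$c\cdot x\le\sum_i c^i\cdot x^i\le\sum_i c^i\cdot\bar x^i\le\gamma\,c\cdot\bar x .$$
By (2), each resource satisfies $\bar x_e\le x_e/(2\gamma)$ or $c_e\le(2\gamma)^p\bar c_e$. Hence $\gamma\,c\cdot\bar x\le\frac12c\cdot x+\gamma(2\gamma)^p$, and so $c\cdot x\le(2\gamma)^\gamma$. ∎

*Proof of Lemma 2.* We use strong Lagrangian duality [2, Theorem 6.2.4] in the following form. Consider an affine objective with finite supremum over a convex set, subject to finitely many affine constraints. Suppose that some feasible point satisfies all inequalities strictly, and that the right-hand side of the equalities is interior to the range of their left-hand side. Then the dual optimum is attained and equals the supremum.

These hypotheses hold for the cone of summaries. Finiteness is Lemma 1, and strict feasibility is Lemma 4. With constant resources, $(\bar c\cdot\bar x^i)_i$ can be any positive vector.

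Attach multipliers $\rho_i,\mu_i$ to the two parts of (P1), and $\lambda_i,\bar\nu_i,\nu_i$ to (P2), (P3) and (P4), respectively. Set $\lambda_0=0$, and define $\nu_0$ by $\sum_ir_i(\nu_i+\bar\nu_i)=0$. The terms containing $S$ then sum to $\nu_0\,c\cdot x^0$, and the Lagrangian is
$$\sum_i r_i(\rho_i-\mu_i)+\sum_i\bigl[(1+\nu_i)c+\mu_i\bar c-\lambda_ic^i\bigr]\cdot x^i-\sum_j\bigl[\rho_j\bar c-\bar\nu_jc-\lambda_jc^j\bigr]\cdot\bar x^j .$$
Its supremum over the cone equals the first sum if the remaining part is nonpositive on every pure resource, and is infinite otherwise.

By continuity it suffices to consider positive loads and $\ell\not\equiv0$. Then $\ell(x_e)>0$ by (2). Dividing by $x_e\ell(x_e)$ gives (3) at the triple $(t,u,k)$ of the resource. For polynomials, the undivided inequality is linear in $\ell$, so monomials suffice.

For $\mathcal F_\gamma$, normalize so that $x_e=\ell(x_e)=1$. Convexity gives $\ell(s)\ge1+k(s-1)$. Together with (2) and monotonicity, this yields
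$$g_k(t)\le u\le\max\{1,t^p\}.$$
Since (3) is affine in $u$, it remains to show that both endpoints are attained or approached within $\mathcal F_\gamma$.

For $k\le1$ we have $g_k(t)=1+k(t-1)$. For $1<k\le p$, put $t_k=\frac{p(k-1)}{k(p-1)}\le1$. Then
$$g_k(t)=\begin{cases}\frac{k-1}{p-1}(t/t_k)^p&t\le t_k,\\ 1+k(t-1)&t\ge t_k.\end{cases} \tag{5}$$
In both cases $g_k\in\mathcal F_\gamma$, with $g_k(1)=1$ and $g_k'(1)=k$.

For $0<k<p$, the functions $(1-k/p+(k/p)y^{pm})^{1/m}$, $m\ge1$, also belong to $\mathcal F_\gamma$ and have value $1$ and slope $k$ at $y=1$. They tend to $\max\{1,y^p\}$ as $m\to\infty$. The cases $k=0$ and $k=p$ follow by continuity. ∎

*Proof of Lemma 3.* Fix $\Phi'<\Phi$. We construct a game whose ratio exceeds $\Phi'$.

**Step 1: Rounding.** Take a strict profile of pure resources with value above $\Phi'$. Define
$$a_e=\frac{x_e}{r_{i(e)}},\quad\bar a_e=\frac{\bar x_e}{r_{j(e)}},\quad v_e=(\bar c_e,c_e),\quad w^i=\sum_{i(e)=i}a_ev_e,\quad\bar w^j=\sum_{j(e)=j}\bar a_ev_e .$$
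Let $U=(U_1,U_2)$, where $U_2=w_2^0$ and $U_1$ is slightly larger than $1$. Strictness gives
$$\begin{aligned}
&\bar w_1^j<U_1<w_1^i\ \text{ and }\ U_2<\bar w_2^j&&\text{for all }i,j,\\
&U_2<w_2^i\ \text{ and }\ c^i\cdot x^i<c^i\cdot\bar x^i&&\text{for }i\ge1,\\
&c\cdot x>\Phi'U_1 .
\end{aligned} \tag{6}$$
From now on we use only (6) and the definition $U_2=w_2^0$. The inequalities survive small perturbations, and we make three.

First, make $a_e,\bar a_e$ positive and rational, with $x_e\ne\bar x_e$. Second, replace $\ell_e(y)$ by $A_e(\ell_e(y)+\varepsilon y)+B_e$, with $\varepsilon,B_e>0$ small and $A_e$ near $1$. The linear map $(A_e,B_e)\mapsto v_e$ is invertible, so $v_e$ can be made rational. Third, choose $U_1$ rational and such that $U$ is parallel to no $v_e$.

Now scale all loads by a common factor, rescaling the arguments of the latency functions to match. Also scale all latencies by a common factor, and scale $U$ accordingly. We may then assume that $a_e$, $\bar a_e$ and the coordinates of $v_e$ and $U$ are positive integers.

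For $\xi$ near $1$, solving again for $A_e,B_e>0$ gives a function $\ell_{e,\xi}\in\mathcal F$ with
$$\ell_{e,\xi}(\bar x_e)=\bar c_e,\qquad\ell_{e,\xi}(\xi x_e)=c_e,\qquad\lim_{\xi\to1}\xi x_e\ell_{e,\xi}'(\xi x_e)=\tau_e . \tag{7}$$

**Step 2: Cells and lanes.** Each vertex of the network will have a label $\pi\in\mathbb Z^2$. We maintain the following property.

> $(\ast)$ On every edge, $\pi(\text{head})-\pi(\text{tail})$ is coordinatewise at most the pair (latency under $\bar x$, latency under $x$). The first coordinate is tight if $\bar x$ uses the edge. The second is tight if $x^0$ uses it.

Summing along paths, $(\ast)$ shows that $\bar x$ and $x^0$ use only shortest paths under their respective latencies, among all paths of the network.

A *cell* $(e,Z)$, where $Z\in\mathbb Z^2$, is an edge with its own two endpoints, labeled $Z$ and $Z+v_e$. The *word* of $x^i$ lists the resources with $i(e)=i$, each repeated $a_e$ times consecutively. The word of $\bar x^j$ is defined likewise, using $j(e)$ and $\bar a_e$.

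A *lap based at $Z$* follows a word through cells. Its first cell starts at label $Z$, and each later cell starts at the label where the previous one ends. Consecutive cells are joined by new zero-latency edges.

A *lane* is a sequence of laps based at $Z+qU$, for consecutive integers $q$. Successive laps are joined by new constant-latency edges, of latency $0$ for $x^i$ and $U_1-\bar w_1^j$ for $\bar x^j$. These edges have label differences $U-w^i$ and $U-\bar w^j$, so they satisfy $(\ast)$ by (6). No lane repeats a cell, because $U$ and $v_e$ are linearly independent.

Every lattice point is uniquely $Y+qU$ with $q\in\mathbb Z$ and $0\le Y_1<U_1$. Call $Y_2$ its *height* and $q$ its *phase*. A cell $(e,Z)$ has the height and phase of $Z$. These differ by at most a constant $M_0$ from those of the base of any lap containing the cell.

Fix an integer $M\ge2M_0$ with $MU_1r_1\ge\max\{1,\max_ex_e\}$. For large integers $W,N\ge M$, put
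$$\eta=\frac1{U_1(2W+2M+1)},\qquad\xi_1=1,\qquad\xi_i=\frac{2W+2M+1}{2W+1}\quad(i\ne1).$$
Create the following lanes.

- For each type $j$ and each $Y$ with $|Y_2|\le W+M$, a lane of $\bar x^j$ runs through the bases $Y+qU$ with $|q|\le N+M$. It carries mass $r_j\eta$.
- For each type $i$ and each $Y$ with $|Y_2|\le W$, a lane of $x^i$ runs through the bases $Y+qU$ with $|q|\le N$. It carries mass $\xi_ir_i\eta$.

This accounts for all traffic in both flows, except for a spare mass $\kappa=2MU_1r_1\eta$ of type $1$ in $x$.

A cell of resource $e$ lies on $a_e$ possible laps of $x^{i(e)}$ and on $\bar a_e$ possible laps of $\bar x^{j(e)}$. Let $\theta$ and $\bar\theta$ be the fractions of these laps that are present. Since $M\ge2M_0$, we have $\bar\theta=1$ whenever $\theta>0$. Keep exactly the cells with $\bar\theta>0$.

With $\xi=\xi_{i(e)}$, the lanes load such a cell by $\bar\theta\eta\bar x_e$ in $\bar x$ and by $\theta\eta\xi x_e$ in $x$. Give it the latency function $\ell_{e,\xi}(y/(\bar\theta\eta))$, and define its *deficit* to be $(\bar\theta-\theta)\eta\xi x_e\ge0$. Once the deficit is added to its $x$-load, its two latencies are exactly $v_e$ by (7).

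Label the terminals by $\pi(d)=-\pi(o)=NU+K(2,3)$. For a large integer $K$, depending on $W$ but not on $N$, the label difference $D$ from $o$ to the start of any lane satisfies
$$0<D_1\le D_2\le2D_1 .$$
The same holds from the end of any lane to $d$.

Connect each $x$-lane to the terminals by edges of constant latency $D_2$. Connect each $\bar x^j$-lane to the terminals through *gates*. A gate is an edge with its own endpoints, attached by zero-latency edges between equal labels. It has latency $D_1y/(r_j\eta)$ and deficit $2r_j\eta$. Once its deficit is filled, its latencies are $(D_1,2D_1)$. All these connections satisfy $(\ast)$.

**Step 3: Filling the deficits.** Since $\xi_i\le2$, every deficit is at most $\kappa$. A cell has no deficit if its height is at most $W-M_0$ and its phase is at most $N-M_0$, both in absolute value.

List the edges with positive deficit in three groups.

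1. First come the entry gates and the cells of phase below $-N+M_0$.
2. Next come the cells of phase between $-N+M_0$ and $N-M_0$. Group them into chains with the same $e$ and $Y$, and order each chain by phase.
3. Last come the remaining cells and the exit gates.

The first and third groups contain $O_W(1)$ edges, each of perceived cost $O_W(1)$. Their labels lie within $O_W(1)$ of $\pi(o)$ and $\pi(d)$, respectively. Every chain in the second group has $W-M_0<|Y_2|\le W+M+M_0$, so the number of chains is bounded independently of $W$ and $N$.

It follows that the polygonal line from $\pi(o)$ through all listed endpoints to $\pi(d)$ has length at most $CN+O_W(1)$, where $C$ is independent of $W$ and $N$. The total perceived cost of the listed edges obeys a bound of the same form.

Index the spare users by $s\in[0,\kappa)$. User $s$ travels from $o$ to $d$ through those listed edges whose deficit exceeds $s$, in order. Join consecutive stops by new edges whose constant latency is the sup-norm distance between their labels.

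This produces finitely many simple paths, fills each deficit exactly, and completes $(\ast)$. By the triangle inequality, the spare users have total perceived cost at most $\kappa(2CN+O_W(1))$, where $\kappa=O(1/W)$.

Divide all costs by $2N$, let $N\to\infty$, and then let $W\to\infty$. The spare users and the terminal connections become negligible. By (7), the average perceived cost of type $i$ in $x$ tends to the profile quantity $c^i\cdot x^i/r_i$. The perceived cost of its $\bar x$-lanes, evaluated at $x$, is in the limit at least $c^i\cdot\bar x^i/r_i$. The total latencies of $x$ and $\bar x$ tend to $c\cdot x$ and $U_1$.

By (6), we can therefore fix $W$ and $N$ such that $\mathcal L(x)>\Phi'\mathcal L(\bar x)$ and every type $i\ge1$ strictly prefers its $x$-routes to its $\bar x$-routes on average.

**Step 4: From averages to equilibrium.** Join $J$ copies of the network in series. Index the users of each type by the circle $\mathbb R/\mathbb Z$, so that their routes form a step function. In copy $q$ of either flow, let user $s$ take the original route of user $s+q/J$. The edge loads in each copy are unchanged.

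The perceived cost of a complete route is a sum of a fixed step function over $J$ equally spaced points. It therefore differs from $J$ times the average by at most the total variation of that function. For large $J$, every $x$-route of each type $i\ge1$ is cheaper than every $\bar x$-route of that type.

Finally, append a bundle of parallel constant-latency edges. One has latency zero and carries $x^0$ and all of $\bar x$. The others pad each $x$-route of type $i\ge1$ up to the largest perceived cost among that type's $x$-routes. For $i\ge1$, let $\mathcal P^i$ consist of the type's padded $x$-routes and its $\bar x$-routes. Let $\mathcal P^0=\mathcal P$.

Every altruistic type is now at equilibrium in $x$, and so is type $0$ by $(\ast)$. Again by $(\ast)$, the flow $\bar x$ uses only shortest paths, so it is a Nash flow of $\bar G$ and (A2) holds. Padding cannot decrease $\mathcal L(x)$, so the ratio exceeds $\Phi'$. ∎

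## 5 Proofs of Theorems 2–4

### 5.1 Overview

By Lemmas 1 and 3, both upper and lower bounds can be proved for admissible profiles. Put $\delta=c-\bar c$. We omit the subscript $e$ in statements about a single resource.

Monotonicity and (P1) give $c\cdot(x-\bar x)\ge\bar c\cdot(x-\bar x)\ge0$. With (P3), this implies
$$c\cdot x\ge c\cdot\bar x\ge S. \tag{8}$$
For two types, (P4) follows from (8) and need not be checked. For two types, (P1) and (P3) also give
$$\delta\cdot x^{\rm s}\le r(S-1)\le\delta\cdot\bar x^{\rm s}. \tag{9}$$
On each resource, $\delta\le\ell'(x)(x-\bar x)$ and $4\bar x(x-\bar x)\le x^2$. Hence
$$4\delta\bar x\le\tau x. \tag{10}$$

In our examples, a *resource of degree $k$* has latency $(y/\bar x)^k$, so that $\bar c=1$, $c=(x/\bar x)^k$ and $\tau=kc$. Degree $0$ means the constant $1$, and resources without load are omitted. One family of profiles supplies several lower bounds.

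**Lemma 5.** *Let $z\ge1$ satisfy $S:=z^p\le2$. Put*
$$b=\max\{1-r,\ r/z\},\qquad q=\gamma S(1-zb)-8(1-b)(S-1).$$
*If $q\ge1-zb\ge0$, then for either latency class,*
$$\mathrm{PI}(\mathcal F,r)\ge F:=\gamma S-pSzb-4(1-b)(S-1),$$
*and $F\ge S$.*

*Proof.* Take the following three resources.

| degree | $\bar x^{\rm s}$ | $\bar x^{\rm a}$ | $x^{\rm s}$ | $x^{\rm a}$ | $c$ |
|---|---|---|---|---|---|
| $p$ | $b-(1-r)$ | $1-r$ | $r$ | $zb-r$ | $S$ |
| $1$ | $(1-b)(S-1)$ | $0$ | $0$ | $2(1-b)(S-1)$ | $2$ |
| $0$ | $(1-b)(2-S)$ | $0$ | $0$ | $q$ | $1$ |

Condition (P1) holds because $q\ge1-zb$. Both sides of (P2) equal $\gamma S(1-r)$, and (P3) holds with equality. The value is $Szb+4(1-b)(S-1)+q=F$, and (8) gives $F\ge S$. ∎

### 5.2 Proof of Theorem 2

**Part (b).** Put $\lambda_i=\gamma/(1+\alpha_ip)$ and $\theta_i=\lambda_i\alpha_i\in[0,1]$. Then $\lambda_i=(1-\theta_i)\gamma+\theta_i$, and
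$$\lambda_ic^i=(1-\theta_i)\gamma c+\theta_i(c+\tau)\ge c+\tau .$$
Summing the inequalities $c^i\cdot x^i\le c^i\cdot\bar x^i$ with weights $\lambda_i$ gives
$$c\cdot x\le\sum_i\lambda_ic^i\cdot\bar x^i-\tau\cdot x .$$

On each resource, (10) and $\gamma\le4$ give $\gamma c\bar x-\tau x\le\gamma\bar c\bar x$. Convexity of $y\ell(y)$ gives $(c+\tau)\bar x-\tau x\le\bar c\bar x$. Combining the two,
$$\lambda_ic^i\bar x-\tau x\le\lambda_i\bar c\bar x .$$
Average over $i$ with weights $\bar x^i/\bar x$ (arbitrary weights if $\bar x=0$), and sum over resources. By (P1), $c\cdot x\le\sum_i\lambda_ir_i$.

**Part (a), upper bounds.** For $r\le1/2$ and $\gamma\le4$, part (b) gives the bound $\gamma r+1-r=T(\gamma,r)$.

Now let $r>1/2$ and $\beta:=\gamma+r/(1-r)\le4$. By (P2) and (P3),
$$c\cdot x=rS+c\cdot x^{\rm a}\le\beta\,c\cdot\bar x^{\rm a}-\tau\cdot x^{\rm a}=\beta(1-r)+\beta\,\delta\cdot\bar x^{\rm a}-\tau\cdot x^{\rm a}.$$
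By (9), $\delta\cdot\bar x^{\rm a}\le\delta\cdot(\bar x-x^{\rm s})$. On a resource with $x>0$, monotonicity and (10) give
$$\delta(\bar x-x^{\rm s})=\frac{x^{\rm s}}x\,\delta(\bar x-x)+\frac{x^{\rm a}}x\,\delta\bar x\le\frac{\tau x^{\rm a}}4 .$$
If $x=0$, the left side is nonpositive. Therefore $c\cdot x\le\beta(1-r)=T(\gamma,r)$.

**Part (a), lower bounds.** At $z=1$, Lemma 5 gives $F=T(\gamma,r)$, with $q=\gamma(1-b)>1-b>0$. The lemma thus also applies for $z$ slightly above $1$. For such $z$, we have $b=1-r$ if $r\le1/2$, and $zb=r$ if $r>1/2$. The right derivative of $F$ with respect to $S$ at $S=1$ is therefore
$$r(\gamma-4)\quad\text{if }r\le1/2,\qquad\qquad r+(1-r)(\gamma-4)\quad\text{if }r>1/2 .$$
It is positive whenever the stated condition fails.

**Part (c).** The supremum is at least $T(\gamma,1/2)=(1+\gamma)/2$. For $r$ slightly above $1/2$, Lemma 5 applies with $z=r/(1-r)$ and gives $F=(\gamma-pr)S-4r(S-1)$. At $r=1/2$ this equals $(1+\gamma)/2$, and its derivative in $r$ is $p(2\gamma-7)$. Hence the supremum exceeds $(1+\gamma)/2$ when $\gamma>7/2$.

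For $\gamma\le7/2$, we exhibit a feasible point of the program in Theorem 1. Put $\rho=(1+\gamma)/2$, $\mu=\gamma/2$ and $\lambda=\rho+\mu\le4$. Choose $\theta_i\in[0,1]$ with $\theta_i=\alpha_i((1-\theta_i)\lambda+\theta_i)$, and set
$$\mu_i=(1-\theta_i)\mu,\qquad\rho_i=\rho+\mu_i,\qquad\bar\nu_0=-\nu_0=\lambda .$$
For $i\ge1$, set $\lambda_i=(1-\theta_i)\lambda+\theta_i$ and $\nu_i=\bar\nu_i=0$. The objective equals $\rho$, and (3) becomes
$$E:=H_i-1+t(\rho u-H_j)\ge0,\qquad H_i=(1-\theta_i)(\lambda-\mu u)+\theta_i(1+k).$$
Since $E$ is affine in $(\theta_i,\theta_j)$, it suffices to check four cases. We use $u\ge1+k(t-1)$, and $u\le1$ when $t\le1$.

- At $(1,1)$, $E=k+t(\rho u-1-k)\ge k(1-t)^2$.
- At $(1,0)$, $E=k-\lambda t(1-u)\ge k(1-\lambda t(1-t))\ge0$.
- At $(0,0)$, $E=p/2+(1-u)(\mu-\lambda t)$. The product can be negative only for $\mu/\lambda<t<1$. There it is at least $-p(1-t)(\lambda t-\mu)\ge-p\rho^2/(4\lambda)$. This suffices, because $3/2\le\rho\le9/4$ implies $\rho^2\le4\rho-1=2\lambda$.
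- At $(0,1)$, $E=\lambda-1-t(1+k)+(\rho t-\mu)u$. If $\rho t<\mu$, then $t<1$ and $u\le1$, so $E\ge p(1-t)/2$. Otherwise, replace $u$ by $1+k(t-1)$. The resulting lower bound is affine in $k$, and equals $p(1+t)/2$ at $k=0$ and $p\rho(t-1)^2$ at $k=p$. ∎

### 5.3 Proof of Theorem 3

Write $z=(\gamma-r\lambda)/(\gamma(1-r))$ and $f(\lambda)=rh(\lambda)+(1-r)z^\gamma$.

**Upper bound.** Let $r\in(0,1)$ and $\lambda\in[1,\gamma]$. Put $\nu=(\gamma-\lambda)r/(1-r)\ge0$, so that $z=1+\nu/\gamma$. By (P3),
$$(c+\tau)\cdot x^{\rm s}\le\gamma rS\le\lambda\,c\cdot\bar x^{\rm s}+\nu\,c\cdot\bar x^{\rm a}.$$
Adding (P2) gives
$$c\cdot x\le\lambda\,c\cdot\bar x^{\rm s}+\bigl((1+\nu)c+\tau\bigr)\cdot\bar x^{\rm a}-\tau\cdot x. \tag{11}$$

Split each resource into monomials. For the monomial $y^{m-1}$ and any $\beta\ge0$, the arithmetic–geometric mean inequality gives
$$\beta x^{m-1}\bar x-(m-1)x^m\le(\beta/m)^m\bar x^m .$$
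Apply this with $\beta=\lambda$ and with $\beta=m+\nu$, using weights $\bar x^{\rm s}/\bar x$ and $\bar x^{\rm a}/\bar x$ (arbitrary weights if $\bar x=0$). We have $(\lambda/m)^m\le h(\lambda)$ and $(1+\nu/m)^m\le z^\gamma$. Thus (11) and (P1) yield $c\cdot x\le f(\lambda)$.

**Lower bound.** Let $r\le1/2$. The function $f$ is convex on $(0,\gamma/r)$, with subdifferential $r(\partial h(\lambda)-z^p)$. The slope of $h$ is $1$ on $(0,1)$ and at least $1$ everywhere. So $f$ is decreasing on $(0,1)$ and nondecreasing beyond $\gamma$.

A minimizer $\lambda\in[1,\gamma]$ is therefore a global minimizer, and $S:=z^p\in\partial h(\lambda)$. Hence there is a probability vector $\omega$, supported on indices $m$ that attain $h(\lambda)$, such that
$$\sum_m\omega_m(\lambda/m)^{m-1}=S. \tag{12}$$
Each such index satisfies $m\le\lambda$, since $h(\lambda)\ge1$.

Take one resource of degree $p$ with
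$$\bar x^{\rm a}=1-r,\qquad x^{\rm s}=r,\qquad x^{\rm a}=z(1-r)-r .$$
The last load is nonnegative because $z\ge1$ and $r\le1/2$. For each $m$, take one resource of degree $m-1$ with $\bar x^{\rm s}=r\omega_m$ and $x^{\rm a}=r\omega_m\lambda/m$. All other loads are zero.

Condition (P1) follows from $z\ge1$ and $m\le\lambda$. Condition (P3) holds with equality by (12). So does (P2), because
$$(c+\tau)\cdot x^{\rm a}=\gamma S\bigl(z(1-r)-r\bigr)+\lambda rS=\gamma S(1-r)=(c+\tau)\cdot\bar x^{\rm a}.$$
The value is $(1-r)z^\gamma+r\sum_m\omega_m(\lambda/m)^m=f(\lambda)$, which proves (4).

**Growth rate.** Substitute $\lambda=\mathrm e\theta\gamma$, with $1/(\mathrm e\gamma)\le\theta\le1/\mathrm e$. Maximizing over real $m$ gives $\ln h(\lambda)\le\theta\gamma$, while $m=\lceil\theta\gamma\rceil$ gives $\ln h(\lambda)\ge\theta\gamma-O(1)$. Hence, uniformly in $\theta$,
$$f(\lambda)^{1/\gamma}=\max\left\{\mathrm e^\theta,\ \frac{1-r\mathrm e\theta}{1-r}\right\}+o(1).$$
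The first entry increases in $\theta$ and the second decreases, so the maximum is smallest where they agree. ∎

### 5.4 Proof of Theorem 4

Put $C^{\rm s}=c\cdot x^{\rm s}=rS$ and $C^{\rm a}=(c+\tau)\cdot x^{\rm a}$, so that $c\cdot x\le C^{\rm s}+C^{\rm a}$. Given $z>1$, call a resource *heavy* if $c>z^p\bar c$. By (2), a heavy resource has $t=\bar x/x\le1/z$.

**Part (a), upper bound.** Fix $\varepsilon>0$, put $z=(1+\varepsilon)(\sqrt2-1)\sqrt{r\gamma}$, and let $\gamma$ be large.

On a heavy resource, let $k=\tau/c$. Put $s=1/\gamma$ if $k\le1$, and $s=1-1/k+1/\gamma$ otherwise. Convexity gives $\ell(sx)\ge c/\gamma>\bar c$, so $s>t$. Then (2) gives $z^{-p}>\bar c/c\ge(t/s)^p/\gamma$. Since $\max_{k\ge1}\frac{k-1}{k(k+1)}=(\sqrt2-1)^2$, we obtain
$$t\le\frac{\beta(1+k)}z,\qquad\beta:=\gamma^{1/p}\bigl((\sqrt2-1)^2+1/\gamma\bigr).$$

The resources that are not heavy contribute at most $z^p$ to $c\cdot\bar x$. On heavy resources, write $\bar x=t(x^{\rm s}+x^{\rm a})$. From (8) and (P2),
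$$\frac{C^{\rm s}}r\le c\cdot\bar x\le z^p+\frac{C^{\rm s}+\beta C^{\rm a}}z,\qquad C^{\rm a}\le(c+\tau)\cdot\bar x\le\gamma z^p+\frac{\gamma C^{\rm s}+C^{\rm a}}z .$$
The first inequality implies $(1-1/z)C^{\rm s}\le z^p+r\beta C^{\rm a}/z$. Substituting this into the second gives
$$\left[(1-1/z)^2-r\beta\gamma/z^2\right]C^{\rm a}\le2\gamma z^p .$$
The bracket tends to $1-(1+\varepsilon)^{-2}>0$. Thus $C^{\rm a}$ and $C^{\rm s}$ are both $O_\varepsilon(\gamma z^p)$. Taking $\gamma$-th roots and letting $\varepsilon\to0$ proves the upper bound.

**Part (a), lower bound.** Put $z=(\sqrt2-1)\sqrt{r\gamma}$, $S=z^p$ and $k=1+\sqrt2$. For large $\gamma$, we have $k\le p$ and $z\ge\max\{1,r/(1-r)\}$. Choose $t\in(0,1]$ with $g_k(t)=1/S$. By (5), $t\ge(k-1)/(kz)$.

Take one resource of degree $p$ with $x^{\rm s}=r$ and $\bar x^{\rm a}=r/z$. Take a second resource with
$$\bar x^{\rm s}=r,\qquad\bar x^{\rm a}=1-r-r/z,\qquad x=x^{\rm a}=(1-r/z)/t,$$
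and latency $Sg_k(y/x)$. Both resources have $\bar c=1$ and $c=S$, so (P1) and (P3) hold. Moreover,
$$C^{\rm a}\le\frac{k(k+1)}{k-1}Sz=(1+\sqrt2)^2Sz=\frac{\gamma Sr}z\le(c+\tau)\cdot\bar x^{\rm a},$$
which is (P2). By (8), the value is at least $z^{\gamma-1}$.

**Part (b).** Put $\varepsilon=1-r$. For $\varepsilon\le1/16$, apply Lemma 5 with $S=1+\sqrt\varepsilon/4$. Then $1-zb=\varepsilon$ and $1-b\le\varepsilon+S-1\le\sqrt\varepsilon/2$. Hence $q\ge2\varepsilon-\varepsilon=\varepsilon$, and the index is at least $1+\sqrt\varepsilon/4$.

For the upper bound, let $\Delta=\delta\cdot(x-\bar x)$, which is a sum of nonnegative terms. By (9),
$$\Delta\le\delta\cdot(x^{\rm a}-\bar x^{\rm a})\le C^{\rm a}+\varepsilon .$$
Take $z=8\gamma$. On a heavy resource, $\delta(x-\bar x)\ge cx/4\ge2\gamma c\bar x$. By (P2),
$$C^{\rm a}\le\gamma\,c\cdot\bar x^{\rm a}\le\gamma z^p\varepsilon+\Delta/2 .$$
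These two inequalities show that $C^{\rm a}$ and $\Delta$ are $O_\gamma(\varepsilon)$.

On a resource with $\delta>0$, we have $\bar x<x$ and $\delta x\le\tau(x-\bar x)$. Hence $(\delta\bar x)^2\le\delta(x-\bar x)\,\tau x$. By (8), the Cauchy–Schwarz inequality and Lemma 1,
$$S-1\le\delta\cdot\bar x\le\sqrt{\Delta\,(\tau\cdot x)}\le\sqrt{p(2\gamma)^\gamma\Delta}.$$
Therefore $c\cdot x\le S+C^{\rm a}\le1+O_\gamma(\sqrt\varepsilon)$. ∎

## 6 Conclusions

Under (A1) and (A2), and for $\gamma\ge2$, we have determined the perversity index over all single-commodity networks for every mixture of selfish users with finitely many altruism levels. The series-parallel formula remains exact in a sharply delimited range of parameters. For steep latencies, general networks allow exponential or superexponential harm.

For polynomial latencies with a selfish majority, outside the range of Theorem 2(a), we have the exact program of Theorem 1 but no formula like (4). Our lower bounds also use restricted altruistic path sets and graphs that may contain cycles. The upper bounds still apply to acyclic networks and to games in which everyone has every path, but we have not determined the index for those subclasses.
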